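# Capacity and Minimum Energy of a Delay-Tolerant Mobile Network with Outdated Neighbor Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urgaonkar and Neely computed the capacity and minimum energy function of a cell-partitioned mobile network whose users know who is currently in range. We determine how much of this performance survives when everything a user learns about or from other users is $d$ slots old. We assume user density bounded above and below, random channel access, overhearing, and no limit on packet delay. Arbitrary network codes are allowed. For a random walk on a square grid of $C$ cells, as $D=\min(d,C)\to\infty$, the capacity per user is $(a+o(1))/\ln D$ with an explicit constant $a$. At any fixed load, the minimum energy per packet is asymptotic to an explicit multiple of $\ln D$. Schemes that do not mix sessions achieve only rate $\Theta(1/D)$. For arbitrary Markov mobility and $d=1$, we find the capacity up to a constant factor: it is the reciprocal of a certain quantile of the surprisal of one step. A two-hop XOR scheme attains these capacities.

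**Keywords:** delay tolerant networks, mobile ad hoc network, delayed state information, network coding, minimum energy

## I. Introduction

The capacity of a mobile network is the largest rate that all of its sessions can sustain together. The minimum energy function is the least average power that sustains a given rate. Both depend on what a user knows when it decides what to send. In this paper we compute them when that knowledge is out of date.

Grossglauser and Tse [2] showed that two-hop relaying gives constant throughput per user, and Neely and Modiano [3] found the exact routing capacity of a cell-partitioned network. Urgaonkar and Neely [1] extended this to Markov mobility and adjacent cell communication, and also found the minimum energy function. At fixed density, their formulas give constant throughput and constant energy per packet. Mobility enters only through its stationary distribution. They also give an example in which coding and overhearing yield a small gain.

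The formulas of [1] are exact for their model, so we ask how far the model's hypotheses can be weakened. The hypothesis we study is that every user knows its current neighbors. A relay needs this to hand a packet over at the moment the destination passes by.

Routing and scheduling with delayed topology information are studied in [4]. The closest coding results concern one transmitter and $n$ receivers on a memoryless erasure channel with feedback [5], [6]. If each receiver hears independently with probability $p$, the capacity per receiver is $1/\sum_{k=1}^n(1-(1-p)^k)^{-1}$. For $p=1/n$, the total rate is about $1/\ln n$, which suggests a logarithmic loss under i.i.d. mobility. The same logarithm appears for antenna arrays with stale channel state [7], and distributed transmitters are studied in [8]. Erasure channels with memory are solved for two receivers in [9]. These results do not cover a mobile network, where many users transmit at once, receivers also relay, and old locations partly predict new ones.

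We prove upper and lower bounds on capacity for every mobility chain. They match up to a constant factor when the information is one slot old. For the grid random walk simulated in [1], they match including the leading constant as the information delay and the grid size grow. (Sec. III)

On the grid, we then find the leading term of the minimum energy function at fixed load (Sec. IV), and show that the gain from coding across sessions is unbounded (Sec. V).

Our converse starts from the degraded-receiver argument of [5], [6]. To handle predictable mobility, we order the receivers at random and apply a martingale maximal inequality. Our scheme uses the phases of [5]–[7], but stops them early and then waits until all users who want a symbol are likely to be nearby. The benefit of combining stale and current state information across time was observed in a different setting in [10].

Our capacities are block-coding capacities, and the blocks are very long. We make no claim about packet delay. For general chains with $d>1$, our two bounds need not match.

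## II. Network Model

### A. Cell-Partitioned Structure

There are $C$ cells and an even number $N\ge4$ of users. Adjacency of cells is symmetric, and each cell has at most $J$ adjacent cells.

### B. Mobility Model

Let $\chi_u(t)$ be the cell of user $u$ in slot $t$. These processes are independent stationary copies of an irreducible aperiodic Markov chain with transition matrix $P$ and stationary distribution $\pi$. Moves to nonadjacent cells are allowed. We assume
$$0<\theta_0\le N\pi_c\le\theta_1\quad\text{for all cells } c. \tag{1}$$

Define the $g$-step *surprisal* and its critical level by
$$\sigma_g=\ln\frac1{P^g(\chi_u(0),\chi_u(g))},\qquad s_g=\min\{s\ge1:\Pr[\sigma_g\le s]\ge 1/s\}.$$
By this definition,
$$\Pr[\sigma_g<s_g]\le 1/s_g\le\Pr[\sigma_g\le s_g]. \tag{2}$$

### C. Traffic Model

Users are paired as $1\leftrightarrow2$, $3\leftrightarrow4$, and so on. A code of length $T$ and rate $\lambda$ gives each user a message of at least $\lambda T$ packets for its partner. The messages are independent and uniform, and a packet has a fixed number of bits.

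### D. Communication Model

Fix integers $R_1\ge R_2\ge0$ with $R_1\ge1$. For each slot, a user either stays idle or *prepares* $R_i$ packets in a mode $i\in\{1,2\}$. Every user then draws an independent priority, uniform on $[0,1]$. The highest priority in each cell *wins*.

A winner that is not idle sends its prepared packets at unit energy cost. In mode 1 they are heard by all other users in its cell. In mode 2 they are also heard by all users in adjacent cells. As in [1], cells do not interfere, and a user can send and receive at once. Thus a user hears at most $R=R_1+JR_2$ packets per slot.

Fix an *information delay* $d\ge1$. The choice of mode (or idling) by user $u$ for slot $t$ may depend on:

- common randomness;
- its own locations through slot $t$;
- all users' locations and priorities through slot $t-d$.

The contents of its packets may be any function of these, its own message, and the packets it heard through slot $t-d$.

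We call the locations, priorities and common randomness the *environment*. It is independent of the messages. A decoder knows the whole environment, its own message, and all packets it heard.

For a given code, let $\bar e$ be the expected energy spent and $\bar h$ the expected number of packets heard, both per user per slot. A rate is achievable if it has codes with $T\to\infty$ and error probability tending to zero. The capacity $\mu$ is the supremum of achievable rates. The minimum energy function $\Phi(\lambda)$ is the infimum of $\limsup\bar e$ over code sequences achieving $\lambda$.

Let $\alpha_i$ be the expected number of users that hear a given user in a slot, if it always prepares packets in mode $i$. A lost slot counts as zero listeners.

Throughout, $K$ denotes a positive constant that depends only on $\theta_0,\theta_1,J,R_1$. Its value may change from one occurrence to the next.

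### E. The Grid Setting

Our sharp results concern a square grid, with cells adjacent when they share an edge. The rates $R_1,R_2$ are fixed and $N/C\to\theta>0$. Mobility is one of the following.

1. *Random walk,* as in [1]. With fixed probability $\eta\in(0,1)$, a user attempts one step in a uniformly chosen compass direction, and stays put if the step would leave the grid. Otherwise it does not move. Set $D=\min(d,C)$.
2. *I.i.d. mobility.* All entries of $P$ equal $1/C$. Set $D=C$.

In this setting, limits are taken as $D\to\infty$, and $K$ may also depend on $\eta$. Define
$$w=\frac{1-e^{-\theta}}{\theta},\qquad a=\max\{R_1(1-w),\ R_2(1-w+4\theta w)\}.$$

**Lemma 1.** *In the grid setting:*

*(i) For $0<x\le1$ and $g=\lceil xd\rceil$, every entry of $P^g$ is at most $K/(xD)$.*

*(ii) $\Pr[\sigma_d\le\ln(100D)]\ge1/2$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *In the grid setting, $\max_iR_i\alpha_i\to a$. For any code, let $\phi$ be the expected fraction of (user, slot) pairs that are not idle. Then, uniformly over codes,*
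$$\bar e=w\phi+o(1),\qquad \bar h\le a\phi+o(1).$$

*Proof.* See Appendix B. ∎

### F. Discussion of Model

Random priorities select one transmitter per cell without using identities. The relay steps of [1] also choose their sender uniformly. Overhearing is as in Sec. V of [1], extended to adjacent cells. Unlike [1], we take $P$ to be known.

The delay applies to received packets as well as to locations, since a fresh packet would itself reveal a neighbor. For $d=1$, this is ordinary causality.

## III. Network Capacity

**Theorem 1.** *For every mobility chain satisfying (1) and all integers $1\le g\le d$,*
$$\frac1{Ks_d}\le\mu\le K\Big(\frac1{s_g}+\frac{g-1}{d}\Big).$$
*In particular, if $d=1$ then $\mu=\Theta(1/s_1)$.*

**Theorem 2.** *In the grid setting,*
$$\mu=\frac{a+o(1)}{\ln D}.$$

We first prove the upper bounds, which hold for every code. We then give a scheme that attains the lower bounds.

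### A. Proof of Necessity

The following lemma says that a user must hear logarithmically many packets for each one it decodes, except when its location is predictable.

**Lemma 3.** *Let $1\le g\le d$, $0<x\le1$ and $0<\delta\le x^4$. Every code sequence achieving rate $\lambda$ satisfies*
$$\lambda\le\frac{\limsup\bar h}{1+\ln(x^4/\delta)}+R\Pr[\sigma_g<\ln(1/\delta)]+R\,\frac{g-1}{d}+Kx. \tag{3}$$

*Proof.* Fix a code. By appending idle slots, assume that $d$ divides $T$.

Choose a set $B$ of $n=\lceil xN/2\rceil$ users, no two of them partners, who hear on average at most $\bar h$ packets per slot in expectation. Such a set exists, because a uniformly random choice has average exactly $\bar h$. By (1), $C/n\le2/(x\theta_0)$.

*Step 1: Reorganizing what $B$ hears.* Divide time into frames $\{t_0+1,\dots,t_0+d\}$. Call slots $t_0+g,\dots,t_0+d$ the *window* of the frame.

For a given frame, let $\mathcal F$ consist of the common randomness, all locations and priorities through $t_0$, and those of the users outside $B$ through $t_0+d$. Because of the information delay, $\mathcal F$ determines the modes used in the frame by the users outside $B$. It also determines their prepared packets, as functions of the messages.

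For $v\in B$, let $\mathcal T_v$ be the set of pairs $(u,t)$, with $u\notin B$ and $t$ in the window, such that $v$ would hear the packets prepared by $u$ for slot $t$ if the users in $B\setminus\{v\}$ did not compete for the channel. Define the *view* of $v$ as
$$\gamma_v=(\chi_v(t_0+g),\mathcal T_v).$$
For each possible view $\gamma=(c,\mathcal T)$, let $X_\gamma$ be the list of packets prepared for the pairs in $\mathcal T$, and let $|\gamma|$ be their number.

Given $\mathcal F$, the view of $v$ depends only on its own locations and priorities in the window. Hence the views are conditionally independent. By the Markov property,
$$\Pr[\gamma_v=\gamma\mid\mathcal F]=P^g(\chi_v(t_0),c)\,\kappa_\gamma,\qquad\gamma=(c,\mathcal T), \tag{4}$$
where $\kappa_\gamma$ is the conditional probability of $\mathcal T$ for a user that starts the window in $c$. This factor does not depend on $v$. We have $\sum_\gamma\kappa_\gamma=C$, and $|\gamma|\le Rd$ whenever $\kappa_\gamma>0$.

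Let the *remainder* $Z_v$ consist of the packets that $v$ hears in the frame from transmissions not listed in $\mathcal T_v$. In any slot, the probability that another member of $B$ is in the cell of $v$ or an adjacent cell is at most $(n-1)(J+1)\theta_1/N\le Kx$. In a window slot where this does not happen, $v$ hears exactly what $\mathcal T_v$ lists. Therefore
$$\mathbb E|Z_v|\le R(g-1)+Kxd,\qquad \sum_{\text{frames}}\sum_{v\in B}\mathbb E|\gamma_v|\le nT(\bar h+Kx). \tag{5}$$

Now form a sequence of *items*, frame by frame. Item $i$ has a content $X_i$ of $\ell_i$ packets and an audience $L_i\subseteq B$. Within a frame, list:

1. every possible view $\gamma$, in a fixed order $\preceq$, with content $X_\gamma$ and audience $\{v:\gamma_v=\gamma\}$;
2. then every remainder $Z_v$, with audience $\{v\}$.

Each packet heard by $v\in B$ lies in an item whose audience contains $v$.

*Step 2: An entropy bound with a random order.* Give the members of $B$ labels $\xi_v$, uniform on $[0,1]$ and independent of each other and of everything else. List $B$ as $v_1,\dots,v_n$ by increasing label.

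Fix the labels and the environment. In this step, entropies are taken over the messages only and are measured in packets. Let $W_k$ be the message destined for $v_k$, and let $U_k$ be all messages other than $W_{k+1},\dots,W_n$. Let $Y_k^i$ be the contents of the items before $i$ whose audience meets $\{v_1,\dots,v_k\}$. Define
$$z_{k,i}=H(X_i\mid U_{k-1},Y_{k-1}^i)-H(X_i\mid U_k,Y_k^i).$$
The conditioning grows with $k$, so
$$z_{k,i}\ge I(W_k;X_i\mid U_{k-1},Y_k^i)\ge0,\qquad\sum_kz_{k,i}\le\ell_i. \tag{6}$$

The message originating at $v_k$ is part of $U_0$, because its partner is outside $B$. Let $\epsilon$ be the error probability given the environment. Apply Fano's inequality and the chain rule to the items whose audience meets $\{v_1,\dots,v_k\}$. This gives
$$(1-\epsilon)\lambda T-1\le\sum_i z_{k,i}\sum_{l\le k}\mathbf 1[v_l\in L_i].$$

Put $m=x^4/\delta\ge1$, $f(y)=\min(m,1/y)$ and $A=\int_0^1f=1+\ln m$. Multiply the last inequality by $f(\xi_{v_k})$, sum over $k$, and take expectations. As $T\to\infty$,
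$$nAT(\lambda-o(1))\le\mathbb E\sum_i\sum_kf(\xi_{v_k})\,z_{k,i}\sum_{l\le k}\mathbf 1[v_l\in L_i]. \tag{7}$$
We split the right side according to the pair $(v_l,i)$.

*Step 3: Remainders and exposed views.* Since $f$ is nonincreasing, (6) shows that the terms belonging to a pair $(v,i)$ total at most $f(\xi_v)\ell_i\mathbf 1[v\in L_i]$. The average of this over the labels is $A\ell_i\mathbf 1[v\in L_i]$.

For $\gamma=(c,\mathcal T)$, call the pair $(v,\gamma)$ *exposed* if
$$P^g(\chi_v(t_0),c)>\delta\quad\text{or}\quad\Pr[\gamma_v\succeq\gamma\mid\mathcal F]<x.$$
The views satisfying the second condition form a final segment of the order, whose conditional probability is less than $x$. So $(v,\gamma_v)$ is exposed with probability at most $\Pr[\sigma_g<\ln(1/\delta)]+x$. By (5), remainders and exposed pairs together contribute at most
$$nAT\Big(R\Pr[\sigma_g<\ln(1/\delta)]+R\,\frac{g-1}d+Kx\Big). \tag{8}$$

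*Step 4: The other views.* Fix a frame and a view $\gamma$. Let $\mathcal F_\gamma$ consist of $\mathcal F$ and the audiences of the earlier views in this frame. It determines the audiences of all earlier items. It also determines the contents of all items up to and including $\gamma$, as functions of the messages. Hence the numbers $z_{k,\gamma}$ are determined by $\mathcal F_\gamma$ and the labels.

In the terms of (7) not yet counted, we may therefore replace the indicator for $v$ by
$$r_{v,\gamma}=\Pr[\gamma_v=\gamma\text{ and }(v,\gamma)\text{ is not exposed}\mid\mathcal F_\gamma].$$
For each $v$, the earlier audiences reveal either its view or just that $\gamma_v\succeq\gamma$. By conditional independence and (4),
$$r_{v,\gamma}\le\kappa_\gamma\delta/x. \tag{9}$$

Put $r_\gamma=\sum_vr_{v,\gamma}$ and
$$\Sigma(y)=\frac1y\sum_{v:\,\xi_v\le y}r_{v,\gamma}.$$
By (6), the terms in question total at most $|\gamma|\sup_{1/m\le y\le1}\Sigma(y)$. Labels below $1/m$ are covered by the value at $y=1/m$, since $f$ is constant there.

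Given $\mathcal F_\gamma$, the process $\Sigma(y)$ is a martingale as $y$ decreases from 1, because a label known to be at most $y$ is uniform on $[0,y]$. It starts at $r_\gamma$. By (9),
$$\operatorname{Var}(\Sigma(1/m)\mid\mathcal F_\gamma)\le m\sum_vr_{v,\gamma}^2\le x^3\kappa_\gamma r_\gamma.$$
Doob's $L^2$ maximal inequality now gives
$$\mathbb E\Big[\sup_{1/m\le y\le1}\Sigma(y)\,\Big|\,\mathcal F_\gamma\Big]\le r_\gamma+2\sqrt{x^3\kappa_\gamma r_\gamma}.$$

Multiply by $|\gamma|$, sum over the views of the frame, and take expectations. The first term gives at most $\sum_v\mathbb E|\gamma_v|$. For the second, use $\sum_\gamma\kappa_\gamma=C$, $\mathbb E\sum_\gamma r_\gamma\le n$ and the Cauchy–Schwarz inequality. It gives at most
$$2Rd\sqrt{x^3Cn}\le Kxnd.$$
By (5), the total over all frames is at most $nT(\bar h+Kx)$. Add this to (8), substitute in (7), and divide by $nAT$ to obtain (3). ∎

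*Upper bound in Theorem 1.* Take $\delta=e^{-s_g}$ and $x=e^{-s_g/8}\le8/s_g$. Then $\ln(x^4/\delta)=s_g/2$. The bound follows from (2), (3) and $\bar h\le R$. ∎

*Upper bound in Theorem 2.* Take $x=1/\ln^2D$ and $g=\lceil xd\rceil$, and let $\delta=K/(xD)$ be the bound in Lemma 1(i). Then $\delta\le x^4$ for large $D$, the probability in (3) is zero, and $(g-1)/d\le x$. Thus
$$\lambda\le\frac{\limsup\bar h}{\ln D-O(\ln\ln D)}+O\Big(\frac1{\ln^2D}\Big). \tag{10}$$
By Lemma 2, $\bar h\le a+o(1)$. ∎

### B. Proof of Sufficiency

**Lemma 4.** *Let $0<\delta\le1$, and suppose $F=\Pr[\sigma_d\le\ln(1/\delta)]>0$. For each mode $i$ with $R_i\ge1$,*
$$\frac{R_i}{\mu}\le\frac{\ln(1/\delta)}{\alpha_i}+\frac KF.$$
*Moreover, $\alpha_i\ge1/K$.*

*Proof.* All users use mode $i$, and we treat $R_i$ packets as one *symbol*. Write $\alpha=\alpha_i$. Let $L_u(t)$ be the set of users that hear $u$ in slot $t$, and let $\beta=\Pr[L_u(t)\ne\emptyset]$.

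Given the cell of $u$, the number $Q$ of other users in it is binomial with mean in $[\theta_0/2,\theta_1]$. By Cauchy–Schwarz,
$$\alpha\ge\beta\ge\mathbb E\frac{\mathbf 1[Q\ge1]}{1+Q}\ge\frac{\Pr[Q\ge1]^2}{\mathbb E(1+Q)}\ge\frac1K. \tag{11}$$
Also $\mathbb E|L_u(t)|^2\le K$, since the number of users in range is conditionally binomial with mean at most $(J+1)\theta_1$.

*Target sets.* The scheme has an integer parameter $1\le j\le N/2$. Call $v\ne u$ *likely* for $u$ in slot $t$ if $P^d(\chi_v(t-d),\chi_u(t))\ge\delta$. List the likely users in random order, followed by the remaining users other than $u$ in random order. The first $j$ form the *target set* $S_u(t)$, which $u$ can compute. Let $G=\mathbb E|S_u(t)\cap L_u(t)|$.

*Phase lengths.* For a fixed $k$-set $S$ not containing $u$, let $\Delta_k=|L_u(t)\setminus S|$. Its law depends only on $k$. Consider an auxiliary Markov chain that starts at 1, moves from $k<j$ to $\min(j,k+\Delta_k)$, and stops at $j$. Let $p_{kl}$ be its transition probabilities, $q_k$ the probability that it visits $k$, and $V_k$ the expected number of steps taken from $k<j$. Then $q_1=q_j=1$ and
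$$V_k\Pr[\Delta_k\ge1]=q_k\quad(k<j),\qquad q_l=\sum_{k<l}V_kp_{kl}\quad(l\ge2). \tag{12}$$

*Conventions.* Each message has $M$ symbols, and $M\to\infty$ with the network fixed. A *random sum* of a list is the XOR of a uniformly random subset of its symbols, drawn from the common randomness. A user missing $k$ symbols of a list recovers them from $k+r$ random sums with probability at least $1-2^{-r}$. In our scheme, which sums a user obtains is independent of their coefficients.

By the ergodic theorem for finite Markov chains, each count below is within $o(M)$ of its mean with probability tending to one. There are finitely many lists and phases. So we can lengthen each in turn by a suitable $o(M)$, padding lists with zeros, to make every decoding succeed with probability tending to one. We omit these $o(M)$ terms. Phases are separated by $d$ idle slots, so the outcome of each is known before the next begins.

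For each user $u$ and each set $S\not\ni u$ of size $1\le k\le j$, the scheme builds a list $\mathcal L(u,S)$. User $u$ holds this list, and every member of $S$ must learn it. Its length is
$$M_k=\frac{Mq_k}{k\binom{N-1}{k}}.$$

**Coded 2-Hop Relay Algorithm:** Every user $u$ does the following.

1. *Upload, for $M/\beta$ slots.* Send random sums of your own message. Each sum that is heard is assigned to a uniformly random listener. Afterwards, let $\mathcal L(u,\{v\})$ be the sums assigned to $u$ from the message destined for $v$. If $v$ is the partner of $u$, use a list of zeros.
2. *Phase $k=1,\dots,j-1$, for $MV_k/k$ slots.*
   - In each slot, choose a uniformly random $k$-set $S\not\ni u$ and send a random sum of $\mathcal L(u,S)$.
   - If the sum is heard outside $S$, file it in the *pool* $(u,S')$. Here $S'$ consists of $S$ and the outside listeners. If there are more than $j-k$ of these, keep a random $j-k$ of them.
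   - At the end of the phase, for each $(k+1)$-set $S'$, let $\mathcal L(u,S')$ be $M_{k+1}$ random sums of the pool $(u,S')$.
3. *Delivery, for $M/G$ slots.* In slot $t$, send a random sum of $\mathcal L(u,S_u(t))$.

*Correctness.* The joint law of the sets chosen by $u$ and its listener sets is invariant under permutations of the other users. This gives the following counts.

(a) In the upload, $M$ sums of each message are heard. Each other user is assigned $M/(N-1)=M_1$ of them.

(b) In phase $k$, the number of filed sums of each list $\mathcal L(u,S)$ is $MV_k\Pr[\Delta_k\ge1]/\big(k\binom{N-1}k\big)=M_k$.

(c) A member $v$ of an $l$-set $S'$ has heard every symbol in the pool $(u,S')$, except possibly those that came from a set $S$ containing $v$. A symbol filed in phase $k$ has $k$ such members. Over all $l$-sets, the number of these (symbol, member) pairs is
$$\sum_{k<l}\frac{MV_k}{k}\,p_{kl}\,k=Mq_l.$$
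They are spread evenly over the $l\binom{N-1}l$ pairs $(S',v)$. So $v$ misses at most $M_l$ symbols of the pool, and can recover the pool from $\mathcal L(u,S')$.

(d) In the delivery phase, members of the target sets of $u$ receive $M$ sums from $u$ in total. So each member of each $j$-set $S$ receives $M_j$ sums of $\mathcal L(u,S)$.

User $v$ decodes backwards. By (d), it learns $\mathcal L(u,S)$ for all $j$-sets $S\ni v$. Suppose it knows these lists for all sizes above $k$. By (c), it knows the corresponding pools. These contain every filed sum of $\mathcal L(u,S)$ for each $k$-set $S\ni v$, so by (b) it learns those lists too. On reaching $k=1$, it has all $M$ sums from (a), counting those assigned to itself, and decodes its message.

*Duration.* The number of slots per message symbol is
$$\frac1\beta+\sum_{k<j}\frac{V_k}k+\frac1G. \tag{13}$$

For $k<j\le N/2$, a uniformly chosen listener lies outside a fixed $k$-set with probability at least $1/2$. Hence $V_k\le2/\beta\le K$. Also $\mathbb E\Delta_k=\alpha(1-k/(N-1))$.

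Let $k^*$ be the final state of the auxiliary chain if its last jump is not truncated at $j$. Then $\mathbb Ek^*=1+\sum_{k<j}V_k\mathbb E\Delta_k\le Kj$. Telescoping the logarithm along the chain and using Jensen's inequality,
$$\sum_{k<j}V_k\,\mathbb E\ln(1+\Delta_k/k)=\mathbb E\ln k^*\le\ln j+K.$$
Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,
$$\alpha\sum_{k<j}\frac{V_k}k\le\ln j+K+\sum_{k<j}V_k\Big(\frac{\alpha}{N-1}+\frac{\mathbb E\Delta_k^2}{2k^2}\Big)\le\ln j+K. \tag{14}$$

It remains to bound $G$. Fix $v\ne u$. With probability at least $F\theta_0/N$, user $v$ is likely for $u$ and is in the same cell as $u$. Condition on any trajectories of $u$ and $v$ for which this holds, and call the cell $c$.

Among the other $N-2$ users, let $Q_1$ be the number in $c$, and $Q_2$ the number that are likely for $u$. Then $\mathbb EQ_1\le\theta_1$. For each such user $v'$, the variable $P^d(\chi_{v'}(t-d),c)$ has mean $\pi_c$. So Markov's inequality gives $\mathbb EQ_2\le\min(\theta_1/\delta,N)$. The conditional probability that $u$ wins and $v\in S_u(t)$ is
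$$\mathbb E\Big[\frac1{1+Q_1}\min\Big(1,\frac j{1+Q_2}\Big)\Big]\ge\mathbb E\frac1{(1+Q_1)(1+Q_2/j)}.$$
The function $1/(yz)$ is convex for $y,z>0$. Applying Jensen's inequality and summing over $v$,
$$G\ge\frac{F}{K\big(1+\min(\theta_1/\delta,N)/j\big)}. \tag{15}$$

Take $j=\min(\lfloor1/\delta\rfloor,N/2)$. Then $G\ge F/K$, and the lemma follows from (11), (13) and (14). ∎

*Lower bound in Theorem 1.* Use mode 1 and $\delta=e^{-s_d}$. By (2), $F\ge1/s_d$, so $1/\mu\le Ks_d$. ∎

*Lower bound in Theorem 2.* Use $\delta=1/(100D)$ and the mode that maximizes $R_i\alpha_i$. Lemma 1(ii) gives $F\ge1/2$, and Lemma 2 gives $R_i\alpha_i\to a$. ∎

### C. Discussion and Examples

Markov's inequality gives $s_d\le1+\mathbb E\sigma_d\le1+\ln C$. So under (1), the capacity is $\Omega(1/\log N)$ for every chain and every delay. By Theorem 2, this cannot be improved: under i.i.d. mobility, a delay of one slot already costs the full logarithm.

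In contrast with [1], the stationary distribution no longer determines even the order of the capacity. Let $d=1$ and $N=C$, and split the cells into two equal halves. In each of the following chains, a user jumps to a uniformly random cell with probability $1/2$.

- In the first chain, it otherwise stays put. Then $s_1\le2$ and $\mu=\Theta(1)$.
- In the second, it otherwise jumps to a uniformly random cell of its current half. All entries of $P$ are $\Theta(1/C)$, so $\mu=\Theta(1/\log N)$.

Both chains have uniform $\pi$, second eigenvalue $1/2$, and entropy rate $\Theta(\log N)$.

## IV. Minimum Energy Function

With current neighbor information, the energy per packet is bounded [1]. With outdated information it grows logarithmically, and a single transmission mode is asymptotically optimal at every fixed load.

**Theorem 3.** *In the grid setting, fix $\rho\in(0,1)$ and let $\lambda=\rho\mu$. Then*
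$$\Phi(\lambda)=(1+o(1))\,\frac wa\,\lambda\ln D.$$

By Theorem 2, this is equivalent to $\Phi(\rho\mu)=\rho w+o(1)$.

### A. Proof of Necessity

Take any code sequence achieving $\lambda=\rho\mu$. By (10) and Theorem 2, $\limsup\bar h\ge\rho a-o(1)$. Lemma 2 then gives $\limsup\phi\ge\rho-o(1)$, and hence $\limsup\bar e\ge\rho w-o(1)$. The error terms do not depend on the code sequence. ∎

### B. Proof of Sufficiency

For any $\rho'\in(\rho,1)$, the rate $\lambda/\rho'$ is below capacity. Run a code of that rate for a fraction $\rho'$ of the block, and idle for the rest. Then $\phi\le\rho'$, so $\bar e\le\rho'w+o(1)$ by Lemma 2. Let $\rho'\downarrow\rho$. ∎

## V. Capacity Gains by Network Coding

Call a code *unmixed* if each prepared packet is assigned to one session and, given the environment, is a function of that session's message alone. The assignment may depend on the same information as the choice of mode. This class includes routing, replication, and coding within a session, over any number of hops. Let $\mu_0$ be its capacity.

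**Theorem 4.** *In the grid setting, $\mu_0=\Theta(1/D)$, and unmixed codes need energy at least $\lambda D/K$ to achieve rate $\lambda$. In particular,*
$$\mu/\mu_0=\Theta(D/\ln D).$$

*Proof.* Fix a user $u$ and a slot, and condition on the information that determines its mode and session assignments. By Lemma 1(i) with $x=1$, any given user $v\ne u$ is in range with probability at most $K/D$. The location of $v$ changes the probability that $u$ wins by a factor of at most 2. So the bound $K/D$ still holds given that $u$ wins.

It follows that the expected number of packets heard by their own session's destination is at most $NT\bar eR_1K/D$, summed over all sessions. Given the environment and the other messages, no other packet carries information about a session's message. Fano's inequality, summed over sessions, gives $\lambda\le K\limsup\bar e/D$. This is the energy bound. Since $\bar e\le1$, it also gives $\mu_0\le K/D$.

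Conversely, the Coded 2-Hop Relay Algorithm with $j=1$ is unmixed. In mode 1 with $\delta=1/(100D)$, inequality (15) gives $G\ge1/(KD)$. Then (11) and (13) give $\mu_0\ge1/(KD)$. ∎

## VI. Conclusions

We have measured how much the results of [1] depend on current neighbor information, under random channel access with overhearing. For the grid random walk, information that is $d$ slots old reduces the capacity of unmixed schemes by a factor of order $D=\min(d,C)$. Coding across sessions reduces this loss to order $\ln D$, in both throughput and energy. Two hops and XORs attain the best possible leading constant. For general mobility and $d=1$, the capacity is $\Theta(1/s_1)$.

Two questions remain. One is whether $\mu=\Theta(1/s_d)$ for every chain and every $d$. The other is how much of the coding gain survives a limit on packet delay, since our scheme keeps at least $\binom{N-1}{j}$ lists at each relay.

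## Appendix A: Proof of Lemma 1

Both parts are immediate for i.i.d. mobility. For the random walk, write $C=\nu^2$. The walk is the image of the corresponding walk on the torus $\mathbb Z_{2\nu}^2$ under the map $y\mapsto\min(y,2\nu-1-y)$ in each coordinate. Every cell has four preimages.

(i) The eigenvalues of the torus walk are
$$1-\eta+\tfrac\eta2(\cos\varphi_1+\cos\varphi_2),\qquad\varphi_1,\varphi_2\in\tfrac\pi\nu\mathbb Z\cap(-\pi,\pi].$$
Since $0<\eta<1$, each has modulus at most $\exp(-(\varphi_1^2+\varphi_2^2)/K)$. By Fourier inversion, every entry of $P^g$ is at most
$$\frac4{(2\nu)^2}\Big(\sum_{k\in\mathbb Z}e^{-gk^2/(K\nu^2)}\Big)^2\le\frac1{\nu^2}\Big(1+\frac{K\nu}{\sqrt g}\Big)^2\le K\Big(\frac1C+\frac1g\Big).$$
For $g\ge xd$, this is at most $K/(xD)$.

(ii) The walk is also the image of a walk on $\mathbb Z^2$, whose mean square displacement after $d$ steps is at most $d$. With probability at least $3/4$, that displacement is at most $2\sqrt d$. So, given its starting cell, the user lies with probability at least $3/4$ in a fixed set of at most $\min((4\sqrt d+1)^2,C)\le25D$ cells. The cells of this set that have probability below $1/(100D)$ carry total probability at most $1/4$. ∎

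## Appendix B: Proof of Lemma 2

Fix $u$ and $t$, and let $c=\chi_u(t)$. Let $\mathcal H$ be the information on which the mode of $u$ in slot $t$ may depend. Given $\mathcal H$, the other users are located independently. Let $p_v=P^d(\chi_v(t-d),c)$, and let $p_v'$ be the corresponding probability that $v$ is in a cell adjacent to $c$.

Conditioning on the priority $1-y$ of $u$, the probability given $\mathcal H$ that $u$ wins is
$$\hat w=\int_0^1\prod_{v\ne u}(1-yp_v)\,dy.$$
If $Q$ other users share the cell, the expected number of listeners in it is $Q/(1+Q)=1-1/(1+Q)$. So the conditional expected numbers of listeners in the two modes are
$$\hat\alpha_1=1-\hat w,\qquad\hat\alpha_2=1-\hat w+\sum_{v\ne u}p_v'\int_0^1\prod_{v'\ne u,v}(1-yp_{v'})\,dy.$$

Given $c$, the pairs $(p_v,p_v')$ are i.i.d., with means $1/C$ and $\deg(c)/C$. By Lemma 1(i), both coordinates are at most $K/D$. Their sums therefore have conditional variance $O(1/D)$. Since $\deg(c)=4$ with probability $1-o(1)$, we obtain
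$$\sum_vp_v\to\theta,\qquad\sum_vp_v'\to4\theta\qquad\text{in }L^2.$$

Because $\max_vp_v\to0$, all the integrals above converge in probability to $\int_0^1e^{-\theta y}dy=w$, uniformly in $v$. They are also bounded by 1. Hence
$$\hat w\to w,\qquad\hat\alpha_1\to1-w,\qquad\hat\alpha_2\to1-w+4\theta w\qquad\text{in }L^1.$$
The laws of these variables do not depend on $u$, $t$ or the code. Since $\alpha_i=\mathbb E\hat\alpha_i$, the first claim follows.

Let $I$ be the indicator that $u$ is not idle in slot $t$. It is determined by $\mathcal H$. The expected energy of $u$ in this slot is $\mathbb E[I\hat w]=w\,\mathbb EI+o(1)$. The expected number of packets heard from $u$, summed over listeners, is at most $\mathbb E[I\max_iR_i\hat\alpha_i]=a\,\mathbb EI+o(1)$. Averaging over $u$ and $t$ completes the proof. ∎
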